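# AN ASYMPTOTICALLY SHARP LINEAR RATE FOR AN AFFINE-SCALING INTERIOR-POINT METHOD ON DEGENERATE CONVEX PROBLEMS WITH QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine-scaling algorithm ASL of Gonzalez-Lima, Hager, and Zhang is known to converge R-linearly when the objective is strongly convex, the multiplier is unique, and strict complementarity holds. The last two hypotheses are removed here, and the first is weakened to convexity with quadratic growth. The gradient is assumed Lipschitz continuous, the Hessian parameters lie in a fixed positive interval, and the constraints are bounds and linear equations. For an Armijo parameter $\delta\le 1/9$, a backtracking factor of at least $1/4$, and line search memory $M$, the error in the reference function value contracts by $\kappa/(\kappa+2\delta)$ every $M+1$ iterations, where $\kappa$ is an explicit condition number. For $M\ge1$ and $\kappa\ge4$, no factor below $(\kappa-2)/(\kappa-2+2\delta)$ is valid. When 4 divides $M+1$, the bound is asymptotically sharp as $\kappa\to\infty$ even for the Barzilai–Borwein parameter. R-linear convergence to a stationary point is also obtained for every quadratic objective, convex or not, that is bounded below on the feasible set.

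**Key words.** affine-scaling, degeneracy, quadratic growth, nonmonotone line search, Barzilai–Borwein method, worst-case rate, support vector machines

**AMS subject classifications.** 90C25, 90C51, 65K05, 65Y20

## 1. Introduction.

We study the speed of an interior-point method for the problem

$$\min\ f(\mathbf x)\quad\text{subject to }\mathbf x\in\mathcal F=\{\mathbf x\in\mathbb R^n:\ \mathbf A\mathbf x=\mathbf b,\ \ \mathbf l\le\mathbf x\le\mathbf u\}.\tag{1.1}$$

The function $f$ is continuously differentiable, the bounds may be infinite, and $\mathcal F^\circ=\{\mathbf x\in\mathcal F:\mathbf l<\mathbf x<\mathbf u\}$ is assumed nonempty. A matrix $\mathbf A$ with one row gives the knapsack constraints of support vector machine (SVM) training.

Let $\mathbf x\in\mathcal F^\circ$, let $\mathbf g$ be the gradient at $\mathbf x$, and let $\lambda\mathbf I$ with $\lambda>0$ be an estimate of the Hessian. The affine-scaling direction is

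$$d_i=-\frac{t_i}{\lambda+|t_i|/X_i},\qquad \mathbf t=\mathbf g-\mathbf A^{\mathsf T}\boldsymbol\mu,\qquad X_i=\begin{cases}u_i-x_i&\text{if }t_i\le0,\\ x_i-l_i&\text{if }t_i>0,\end{cases}\tag{1.2}$$

where $1/\infty=0$ and $\boldsymbol\mu$ is selected to make $\mathbf A\mathbf d=\mathbf 0$.

Hager, Mair, and Zhang [12] introduced this direction for box constraints. Gonzalez-Lima, Hager, and Zhang [9] added one linear equation and called the method ASL. Their line search is that of Grippo, Lampariello, and Lucidi (GLL) [11]. Their main result [9, Thm. 5.3] gives R-linear convergence under strong convexity, multiplier uniqueness, and strict complementarity, starting from an unspecified iteration. Hager and Zhang [13] carried the method and these convergence properties over to polyhedral constraints. Without nondegeneracy or second-order conditions, they obtained a sublinear rate for quadratic objectives. We use the name ASL for any number of equations.

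Our main result, Theorem 5.1, applies to convex objectives with quadratic growth and a Lipschitz gradient. If the parameters $\lambda_k$ stay in a fixed positive interval, and the line search parameters satisfy $\delta\le1/9$ and $\eta\ge1/4$, then

$$f(\mathbf x_k)-f^*\le\left(\frac{\kappa}{\kappa+2\delta}\right)^{\lceil (k-1)/(M+1)\rceil}(f(\mathbf x_1)-f^*)\quad\text{for all }k\ge1.\tag{1.3}$$

The condition number $\kappa$ is formed from the Lipschitz constant, the growth constant, and the bounds on $\lambda_k$. Other line search parameters are covered with $\delta$ replaced by an explicit smaller number. Nothing is assumed about complementarity or about uniqueness of solutions or multipliers.

For $M\ge1$ there is a matching lower bound. In the worst case, ASL spends

$$(1+o(1))\,\frac{(M+1)\kappa}{2\delta},\qquad\kappa\to\infty,\tag{1.4}$$

iterations on each reduction of the error by the factor $e$. If 4 divides $M+1$, the same is true when $\lambda_k$ is given by the Barzilai–Borwein (BB) formula [3].

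Linear convergence with the GLL line search is known for other search directions. Dai [6] treats unconstrained strongly convex problems, and Azmi and Bernreuther [2] treat proximal gradient steps under quadratic growth. The Kurdyka–Łojasiewicz frameworks of Qian and Pan [18] and of Liu, Mordukhovich, and Shen [15] require subgradients at the iterates that tend to zero. For $f$ plus the indicator of $\mathcal F$, interior iterates violate this requirement whenever the limiting gradient is outside the range of $\mathbf A^{\mathsf T}$.

For the BB method without a line search, Yang and Yuan [20] determine the worst-case rate on quadratics, and Burdakov, Dai, and Huang [5] exhibit a cycle on a strongly convex function. To our knowledge, the sharp estimate (1.4) is new even without constraints, where ASL with the BB parameter is essentially the method of Raydan [19].

Section 2 states the algorithm and proves the inequalities that take the place of nondegeneracy. Section 3 examines the line search, and section 4 proves convergence of the iterates for convex objectives. The linear rate is established in section 5. Lower bounds appear in sections 6 and 7, and quadratic programs are treated in section 8.

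**Notation.** The gradient of $f$ is the column vector $\mathbf g(\mathbf x)$, and $\mathbf g_k=\mathbf g(\mathbf x_k)$. Component $i$ of $\mathbf x_k$ is $x_{ki}$. Norms and distances are Euclidean, and $t^+=\max\{t,0\}$. The optimal value of (1.1) is $f^*$ and the solution set is $\mathcal S$. A point $\mathbf x\in\mathcal F$ is stationary if $\mathbf g(\mathbf x)^{\mathsf T}(\mathbf y-\mathbf x)\ge0$ for all $\mathbf y\in\mathcal F$. We call $f$ strongly convex with modulus $\gamma>0$ if $f-\frac\gamma2\|\cdot\|^2$ is convex on $\mathcal F$.

## 2. The ASL algorithm and its search direction.

The method of [9], written for (1.1), is as follows.

> **Algorithm ASL**
>
> Fix $\delta,\eta\in(0,1)$, an integer $M\ge0$, and $\mathbf x_1\in\mathcal F^\circ$. For $k=1,2,\dots$:
>
> Step 1. Select $\lambda_k>0$ and compute $\mathbf d_k$ and $\boldsymbol\mu_k$ from (1.2) at $\mathbf x_k$.
>
> Step 2. Put $f_k^R=\max\{f(\mathbf x_j):\max(1,k-M)\le j\le k\}$.
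>
> Step 3. Let $s_k$ be the largest $s\in\{1,\eta,\eta^2,\dots\}$ with $f(\mathbf x_k+s\mathbf d_k)\le f_k^R+\delta s\,\mathbf g_k^{\mathsf T}\mathbf d_k$.
>
> Step 4. Put $\mathbf x_{k+1}=\mathbf x_k+s_k\mathbf d_k$.

If $\mathbf d_k=\mathbf 0$, then $\mathbf x_k$ is stationary and the sequence is constant from then on.

The existence of the direction is known [9, 13]. We include a short proof, which presents (1.2) as a proximal step with a kernel of the kind studied in [1].

**Proposition 2.1.** *For $\mathbf x\in\mathcal F^\circ$ and $\lambda>0$, there is exactly one $\mathbf d$ of the form (1.2) with $\mathbf A\mathbf d=\mathbf 0$. Moreover, $\mathbf x+s\mathbf d\in\mathcal F^\circ$ for $s\in[0,1]$.*

*Proof.* The map $t_i\mapsto d_i$ is a decreasing bijection from $\mathbb R$ onto $I_i=(l_i-x_i,u_i-x_i)$. Its inverse is

$$t_i=-\psi_i'(d_i),\qquad \psi_i'(d_i)=\frac{\lambda d_i}{1-|d_i|/X_i},\tag{2.1}$$

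where $X_i=u_i-x_i$ for $d_i\ge0$ and $X_i=x_i-l_i$ for $d_i<0$. Normalize $\psi_i(0)=0$. Then $\psi_i$ is strictly convex, is at least $\lambda d_i^2/2$, and tends to infinity at each finite endpoint of $I_i$.

Hence $\mathbf g^{\mathsf T}\mathbf d+\sum_i\psi_i(d_i)$ has a unique minimizer subject to $\mathbf A\mathbf d=\mathbf 0$ and $d_i\in I_i$. Its necessary and sufficient optimality conditions are $\mathbf A\mathbf d=\mathbf 0$ and (2.1) with $\mathbf t=\mathbf g-\mathbf A^{\mathsf T}\boldsymbol\mu$. The last assertion follows from $d_i\in I_i$. □

The analysis in [9] separates the active and inactive indices at the solution. The next lemma avoids this separation by comparing $\mathbf d$ with every feasible displacement.

**Lemma 2.2.** *Let $\mathbf d$ be as in Proposition 2.1 and put $\Delta=-\mathbf g^{\mathsf T}\mathbf d$. Then $\Delta\ge\lambda\|\mathbf d\|^2$, and every $\mathbf y\in\mathcal F$ satisfies*

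$$\mathbf g^{\mathsf T}(\mathbf x-\mathbf y)\le\Delta+\lambda\mathbf d^{\mathsf T}(\mathbf y-\mathbf x).\tag{2.2}$$

*If $\mathbf d\ne\mathbf 0$ and $0<\gamma\le\lambda$, then also*

$$\mathbf g^{\mathsf T}(\mathbf x-\mathbf y)-\frac\gamma2\|\mathbf x-\mathbf y\|^2\le\min\left\{\frac{5\lambda\Delta}{3\gamma},\ \frac{3\Delta^2}{5\gamma\|\mathbf d\|^2}\right\}.\tag{2.3}$$

*Proof.* Put $\xi_i=|t_i|/(\lambda X_i)\ge0$, so that $t_i=-\lambda(1+\xi_i)d_i$. The sums below run over the indices with $d_i\neq0$. For these indices, define $z_i$ by $y_i-x_i=(1+z_i)d_i$. Both $\mathbf d$ and $\mathbf x-\mathbf y$ lie in the null space of $\mathbf A$, and therefore

$$\Delta=\lambda\sum(1+\xi_i)d_i^2,\qquad \mathbf g^{\mathsf T}(\mathbf x-\mathbf y)=\lambda\sum(1+\xi_i)(1+z_i)d_i^2.\tag{2.4}$$

The first identity gives $\Delta\ge\lambda\|\mathbf d\|^2$.

Since $X_i$ is the distance to the bound toward which $d_i$ points, feasibility of $\mathbf y$ gives $(1+z_i)|d_i|\le X_i$. For finite $X_i$, multiplication by $\xi_i/|d_i|$ yields $\xi_i(1+z_i)\le1+\xi_i$. For infinite $X_i$, we have $\xi_i=0$. In both cases,

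$$\xi_iz_i\le1.\tag{2.5}$$

Thus $(1+\xi_i)(1+z_i)\le(1+\xi_i)+(1+z_i)$, and (2.4) gives (2.2).

If $z_i\ge0$, then (2.5) and the arithmetic–geometric mean inequality show that

$$\xi_iz_i\le(\xi_i\cdot\xi_i\cdot z_i^2)^{1/3}\le\tfrac23\xi_i+\tfrac13z_i^2.$$

The inequality between the outer terms is trivial if $z_i<0$. Consequently,

$$(1+\xi_i)(1+z_i)-\tfrac12(1+z_i)^2=\tfrac12+\xi_i+\xi_iz_i-\tfrac12z_i^2\le\tfrac12+\tfrac53\xi_i.$$

Multiply by $\lambda d_i^2$ and sum to obtain

$$\mathbf g^{\mathsf T}(\mathbf x-\mathbf y)-\frac\lambda2\|\mathbf x-\mathbf y\|^2\le\frac53\Delta-\frac76\lambda\|\mathbf d\|^2\le\min\left\{\frac53\Delta,\ \frac{25\Delta^2}{42\lambda\|\mathbf d\|^2}\right\}.$$

Now replace $\mathbf y$ by the feasible point $\mathbf x+(\gamma/\lambda)(\mathbf y-\mathbf x)$ and multiply by $\lambda/\gamma$. Since $25/42<3/5$, this proves (2.3). □

*Remark.* Inequality (2.2) can be written $(\mathbf g+\lambda\mathbf d)^{\mathsf T}(\mathbf x+\mathbf d-\mathbf y)\le\lambda\|\mathbf d\|^2$. With zero on the right, it would identify $\mathbf x+\mathbf d$ as the projection of $\mathbf x-\mathbf g/\lambda$ onto $\mathcal F$. The ASL step is thus an inexact projection with a relative error, in the spirit of [4, 8].

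## 3. Line search properties.

By Lemma 2.2, a nonzero $\mathbf d_k$ is a descent direction, so Step 3 is finite. Define

$$\Delta_k=-\mathbf g_k^{\mathsf T}\mathbf d_k\quad\text{and}\quad\sigma_k=s_k\Delta_k.$$

Step 3 and Lemma 2.2 give

$$\delta\lambda_k\|\mathbf x_{k+1}-\mathbf x_k\|^2\le\delta\sigma_k\le f_k^R-f(\mathbf x_{k+1}).\tag{3.1}$$

Hence $f_k^R$ is nonincreasing, and the iterates remain in $\mathcal L=\{\mathbf x\in\mathcal F:f(\mathbf x)\le f(\mathbf x_1)\}$. This set need not be bounded. We use two assumptions.

**A1.** $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}<\infty$ for all $k$.

**A2.** $f$ is bounded below on $\mathcal F$, and $\mathbf g$ has Lipschitz constant $L>0$ on the convex hull of $\mathcal L$.

The following is the usual Armijo estimate (compare [9, Prop. 3.4]), expressed through a normalized stepsize.

**Proposition 3.1.** *Assume A1 and A2. If $\mathbf d_k\neq\mathbf 0$ and $r_k=Ls_k\|\mathbf d_k\|^2/\Delta_k$, then*

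$$f(\mathbf x_{k+1})\le f(\mathbf x_k)-(1-r_k/2)\sigma_k\quad\text{and}\quad r_k\le L/\lambda_k.\tag{3.2}$$

*Either $s_k=1$ or $r_k\ge2\eta(1-\delta)$. In particular, $s_k\ge\bar s:=\min\{1,2\eta(1-\delta)\lambda_{\min}/L\}$.*

*Proof.* Whenever $\mathbf x_k+s\mathbf d_k\in\mathcal L$, A2 implies

$$f(\mathbf x_k+s\mathbf d_k)\le f(\mathbf x_k)-s\Delta_k+\tfrac12Ls^2\|\mathbf d_k\|^2.\tag{3.3}$$

Taking $s=s_k$ and using $\Delta_k\ge\lambda_k\|\mathbf d_k\|^2$ gives (3.2).

Let $T\in(0,1]$ be the largest number such that $\mathbf x_k+s\mathbf d_k\in\mathcal L$ for all $s\in[0,T]$. If $T<1$, then $f(\mathbf x_k+T\mathbf d_k)=f(\mathbf x_1)\ge f(\mathbf x_k)$, and (3.3) forces $T\ge2\Delta_k/(L\|\mathbf d_k\|^2)$. By (3.3), the test in Step 3 is therefore passed by every positive

$$s\le\min\{1,\ 2(1-\delta)\Delta_k/(L\|\mathbf d_k\|^2)\}.$$

If $s_k<1$, then $s_k/\eta$ failed the test, which proves the remaining claims. □

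Next we give a quantitative form of the backward induction in [11].

**Lemma 3.2.** *Assume A1 and A2, and let $C=(1+L/(2\delta\lambda_{\min}))^M$. Then*

$$\delta\sigma_k\le f_k^R-f(\mathbf x_{k+1})\le C\,(f_k^R-f_{k+M+1}^R).\tag{3.4}$$

*Consequently, $\sum_k\sigma_k<\infty$, and $f(\mathbf x_k)$ and $f_k^R$ have a common finite limit $f_\infty$.*

*Proof.* Fix $k$ and put $G_j=f_k^R-f(\mathbf x_j)$. For $j\ge k$, (3.1) gives $\delta\sigma_j\le G_{j+1}$. By (3.2),

$$G_j\le G_{j+1}+\frac{L\sigma_j}{2\lambda_{\min}}\le\left(1+\frac{L}{2\delta\lambda_{\min}}\right)G_{j+1}.$$

Choose $\ell\in[k+1,k+M+1]$ with $f(\mathbf x_\ell)=f^R_{k+M+1}$. At most $M$ applications of the last inequality give $G_{k+1}\le CG_\ell$, which is (3.4). The right side of (3.4) is summable because $f_k^R$ is nonincreasing and bounded below. □

## 4. Global convergence for convex functions.

In [9, Thm. 5.1], convergence of the iterates is derived from strong convexity. With (2.2), the standard quasi-Fejér argument for gradient projection (see [8]) shows that convexity is enough. From now on, write

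$$e_k=f(\mathbf x_k)-f^*\quad\text{and}\quad E_k=f_k^R-f^*.$$

**Theorem 4.1.** *Assume A1 and A2. If $f$ is convex on $\mathcal F$ and $\mathcal S\neq\emptyset$, then $\mathbf x_k$ converges to a point of $\mathcal S$, and $e_k=o(1/k)$.*

*Proof.* Let $\mathbf z\in\mathcal S$. Convexity and (2.2) give $\lambda_k\mathbf d_k^{\mathsf T}(\mathbf x_k-\mathbf z)\le\Delta_k-e_k$. Expanding the square and using (3.1), we find

$$\|\mathbf x_{k+1}-\mathbf z\|^2\le\|\mathbf x_k-\mathbf z\|^2-\frac{2\bar s}{\lambda_{\max}}e_k+\frac{3}{\lambda_{\min}}\sigma_k.$$

By Lemma 3.2, $\|\mathbf x_k-\mathbf z\|$ converges and $\sum_k e_k<\infty$. The iterates thus have a cluster point in $\mathcal S$. Taking $\mathbf z$ to be this point shows that the whole sequence converges.

Finally, $\sum_k E_k\le(M+1)\sum_k e_k<\infty$ and $E_k$ is nonincreasing. Hence $ke_k\le kE_k\to0$. □

## 5. Linear convergence under quadratic growth.

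We say that $f$ has *quadratic growth* with constant $\alpha>0$ if $\mathcal S\ne\emptyset$ and

$$f(\mathbf x)-f^*\ge\frac\alpha2\operatorname{dist}(\mathbf x,\mathcal S)^2\quad\text{for all }\mathbf x\in\mathcal L.\tag{5.1}$$

**Theorem 5.1.** *Assume A1 and A2. Suppose either that $f$ is strongly convex with modulus $\gamma$, or that $f$ is convex on $\mathcal F$, satisfies (5.1), and $\gamma=\alpha/5$. Define*

$$\kappa=\frac{\max\{L,\lambda_{\max}\}}{\min\{\gamma,\lambda_{\min}\}},\qquad\nu=\min\left\{\delta,\ \frac{\eta(1-\delta)}2,\ \frac19\right\},\qquad\theta=\frac{\kappa}{\kappa+2\nu}.\tag{5.2}$$

*Then for all $k\ge1$ we have $E_{k+M+1}\le\theta E_k$ and*

$$f(\mathbf x_k)-f^*\le\theta^{\lceil(k-1)/(M+1)\rceil}(f(\mathbf x_1)-f^*).\tag{5.3}$$

*The iterates converge R-linearly to some $\mathbf x^*\in\mathcal S$. If $\delta\le1/9$ and $\eta\ge1/4$, then $\nu=\delta$.*

*Proof.* The hypotheses persist when $L$ is increased and $\gamma$ is decreased. We may therefore assume $\gamma\le\lambda_k\le L$ and $\kappa=L/\gamma$. We claim that

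$$E_k-e_{k+1}\ge\frac{2\nu}{\kappa}\,e_{k+1}.\tag{5.4}$$

If $\mathbf d_k=\mathbf 0$, then $e_{k+1}=0$ and the claim holds. Suppose $\mathbf d_k\ne\mathbf 0$, and let $\mathbf z$ be the point of $\mathcal S$ closest to $\mathbf x_k$. Then

$$e_k\le\frac54\left(\mathbf g_k^{\mathsf T}(\mathbf x_k-\mathbf z)-\frac\gamma2\|\mathbf x_k-\mathbf z\|^2\right).$$

Under strong convexity, this holds because the expression in parentheses is at least $e_k\ge0$. Otherwise, write $e_k=\frac54e_k-\frac14e_k$, and apply convexity to the first term and (5.1) to the second.

Since $\Delta_k^2/(\gamma\|\mathbf d_k\|^2)=\kappa\sigma_k/r_k$, inequality (2.3) yields

$$e_k\le\frac{25}{12}\kappa\Delta_k\quad\text{and}\quad e_k\le\frac{3\kappa}{4r_k}\sigma_k.\tag{5.5}$$

By (3.2), $r_k\le\kappa$. We distinguish three cases.

*Case 1: $r_k\le1$.* If $s_k=1$, then $\Delta_k=\sigma_k$, and the first bound in (5.5), with $\nu\le1/9$, gives $e_k\le\kappa\sigma_k/(4\nu)$. If $s_k<1$, then $r_k\ge4\nu$ by Proposition 3.1, and the second bound gives the same inequality. By (3.2), $e_{k+1}\le e_k$ and

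$$E_k-e_{k+1}\ge e_k-e_{k+1}\ge\frac{\sigma_k}2\ge\frac{2\nu}\kappa e_k\ge\frac{2\nu}\kappa e_{k+1}.$$

*Case 2: $1<r_k\le3/2$.* Again $e_{k+1}\le e_k$. Since $r_k(1-r_k/2)\ge3/8$, (3.2) and (5.5) give

$$E_k-e_{k+1}\ge\left(1-\frac{r_k}2\right)\frac{4r_k}{3\kappa}e_k\ge\frac{e_k}{2\kappa}\ge\frac{2\nu}\kappa e_{k+1}.$$

*Case 3: $3/2<r_k\le\kappa$.* Here the objective may increase. By (3.2) and (5.5),

$$e_{k+1}\le\left(\frac{3\kappa}{4r_k}+\frac{r_k}2-1\right)\sigma_k.$$

The coefficient is convex in $r_k$ and equals $\kappa/2-1/4$ at both $r_k=3/2$ and $r_k=\kappa$. Thus $e_{k+1}\le\kappa\sigma_k/2$, and (3.1) gives

$$E_k-e_{k+1}\ge\delta\sigma_k\ge\frac{2\nu}{\kappa}e_{k+1}.$$

This proves (5.4), that is, $e_{k+1}\le\theta E_k$. Because $E_k$ is nonincreasing, each of $e_{k+1},\dots,e_{k+M+1}$ is at most $\theta E_k$. Hence $E_{k+M+1}\le\theta E_k$. For $k\ge2$,

$$e_k\le\theta E_{k-1}\le\theta^{1+\lfloor(k-2)/(M+1)\rfloor}e_1,$$

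which is (5.3).

By (3.1), $\|\mathbf x_{k+1}-\mathbf x_k\|^2\le E_k/(\delta\lambda_{\min})$. The steps therefore decay geometrically, and $\mathbf x_k$ converges R-linearly to a point with value $f^*$. The final assertion follows from the definition of $\nu$. □

The hypotheses of [9, Thm. 5.3] imply those of Theorem 5.1, and the conclusion of that theorem follows with $K=1$. The multiplier estimates also behave well, although they played no role in the proof. We use Hoffman's bound [14]: the distance to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times the largest violation.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $\mathcal M$ be the set of Lagrange multipliers for $\mathbf A\mathbf x=\mathbf b$ at $\mathbf x^*$. Then $\operatorname{dist}(\boldsymbol\mu_k,\mathcal M)\to0$ R-linearly.*

*Proof.* The constraints are linear, so $\mathcal M\neq\emptyset$. This set is described by

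$$(\mathbf g(\mathbf x^*)-\mathbf A^{\mathsf T}\boldsymbol\mu)_i\le0\ \text{ if }x_i^*>l_i,\qquad(\mathbf g(\mathbf x^*)-\mathbf A^{\mathsf T}\boldsymbol\mu)_i\ge0\ \text{ if }x_i^*<u_i.$$

Since $s_k\ge\bar s$, the directions $\mathbf d_k$ tend to zero R-linearly. Put $\mathbf t_k=\mathbf g_k-\mathbf A^{\mathsf T}\boldsymbol\mu_k$. If $x_i^*>l_i$, then $x_{ki}-l_i$ stays away from zero, and (2.1) gives $t_{ki}\le2\lambda_{\max}|d_{ki}|$ for large $k$. Similarly, $t_{ki}\ge-2\lambda_{\max}|d_{ki}|$ for large $k$ if $x_i^*<u_i$.

Thus $\boldsymbol\mu_k$ violates the system by at most $2\lambda_{\max}\|\mathbf d_k\|+L\|\mathbf x_k-\mathbf x^*\|$, and Hoffman's bound applies. □

## 6. Sharpness of the hypothesis and the rate.

First we show that quadratic growth is necessary for a linear rate that is uniform in the starting point. Necoara, Nesterov, and Glineur [17] prove an analogous converse for gradient projection.

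**Proposition 6.1.** *Let $f$ be convex on $\mathcal F$ with $\mathcal S\ne\emptyset$, and keep the level set $\mathcal L$ fixed. Suppose there are $c>0$, $\lambda_{\min}>0$, and $\vartheta\in(0,1)$ such that, from each $\mathbf y\in\mathcal L\cap\mathcal F^\circ$, some run of ASL with $\lambda_k\ge\lambda_{\min}$ satisfies $e_k\le c\vartheta^k(f(\mathbf y)-f^*)$ for all $k$. Then (5.1) holds for some $\alpha>0$.*

*Proof.* Along such a run, (3.1) gives

$$\delta\lambda_{\min}\|\mathbf x_{k+1}-\mathbf x_k\|^2\le E_k\le c\vartheta^{k-M}(f(\mathbf y)-f^*).$$

The path has length at most $c'(f(\mathbf y)-f^*)^{1/2}$, with $c'$ independent of $\mathbf y$, and its limit lies in $\mathcal S$. This proves (5.1) on $\mathcal L\cap\mathcal F^\circ$. That set is dense in $\mathcal L$, because $\mathcal L$ is convex and meets $\mathcal F^\circ$. □

The next example satisfies all the hypotheses of [9, Thm. 5.3]. Hence nondegeneracy does not improve the leading term of the worst-case rate.

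**Theorem 6.2.** *Let $M\ge1$, $\delta\le1/4$, and $\kappa\ge4$. Consider*

$$\min\ \tfrac12(x_1-1)^2+\tfrac12(x_2-1)^2\quad\text{subject to }x_1+x_2=2,\quad\mathbf x\ge\mathbf 0,$$

*for which $L=\gamma=1$. There are a starting point in $\mathcal F^\circ$ and parameters $\lambda_k\in[1/\kappa,1]$ such that*

$$e_{1+j(M+1)}=\left(\frac{\kappa-2}{\kappa-2+2\delta}\right)^je_1>0\quad\text{for all }j\ge0.$$

*Proof.* Define $\rho\in(3,\kappa)$ by $\rho+1/\rho=\kappa$. Write $\mathbf x=(1+v,1-v)$, so that $f(\mathbf x)=v^2$. For $\omega\in[1,\rho]$ and small $v\neq0$, (2.1) shows that the ASL direction is $\mathbf d=\omega(-v,v)$ when

$$\lambda=\frac{2(1-\zeta)}{(2-\zeta)\,\omega},\qquad\zeta=\frac{\omega|v|}{1+|v|}.$$

Since $\rho<\kappa$, there is $v_0\in(0,1)$ such that this $\lambda$ lies in $[1/\kappa,1]$ whenever $0<|v|\le v_0$ and $\omega\in[1,\rho]$. The unit step replaces $v$ by $(1-\omega)v$. It is accepted if

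$$\big((\omega-1)^2+2\delta\omega\big)v^2\le f_k^R.\tag{6.1}$$

Put $\epsilon=((\rho-1)^2+2\delta\rho)^{-1/2}<1/2$. Start from $v=v_0$ and repeat the block

$$\omega=1+\epsilon,\ \underbrace{2,\dots,2}_{M-1},\ \rho.$$

Let $F$ be the objective value at the start of a block. Then $f_k^R\ge F$ during all $M+1$ steps of the block. In the first, intermediate, and last steps, the left side of (6.1) equals

$$(\epsilon^2+2\delta(1+\epsilon))F,\qquad\epsilon^2(1+4\delta)F,\qquad\text{and}\qquad F,$$

respectively. None of these exceeds $F$. All unit steps are therefore accepted, and $|v|\le v_0$ throughout. As $(\rho-1)^2=\rho(\kappa-2)$, each block multiplies the objective by

$$\epsilon^2(\rho-1)^2=\frac{\kappa-2}{\kappa-2+2\delta}.\qquad\square$$

Suppose $M\ge1$, $\delta\le1/9$, and $\eta\ge1/4$. Over all problems and runs with a given $\kappa\ge4$, the smallest factor $\theta$ for which (5.3) holds satisfies

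$$\frac{\kappa-2}{\kappa-2+2\delta}\le\theta\le\frac{\kappa}{\kappa+2\delta}.$$

This gives (1.4).

## 7. The worst case for the BB choice of $\lambda_k$.

The safeguarded BB parameter is

$$\lambda_k=\max\left\{\lambda_0,\ \frac{(\mathbf x_k-\mathbf x_{k-1})^{\mathsf T}(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf x_k-\mathbf x_{k-1}\|^2}\right\},\qquad k\ge2,\tag{7.1}$$

where $\lambda_0>0$. The cyclic version [7] used in [9] keeps each value for several iterations. Under A2, both versions satisfy A1. If $f$ is strongly convex with modulus $\gamma\ge\lambda_0$ and $\lambda_1\in[\gamma,L]$, then every $\lambda_k$ lies in $[\gamma,L]$, and Theorem 5.1 holds with $\kappa=L/\gamma$.

The parameters in Theorem 6.2 were chosen adversarially. We now show that (7.1) itself can be as slow. The example has no constraints, so $\mathbf d_k=-\mathbf g_k/\lambda_k$. It becomes a knapsack problem with infinite bounds if we append a variable that the equation fixes at zero. The idea is to build a BB cycle of length four, as in [5], but one that contracts just enough to pass the line search. Squared distance functions were used in a related way in [10] to construct cycles of the heavy-ball method.

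**Theorem 7.1.** *Let $M\ge3$, $J=\lfloor(M+1)/4\rfloor$, $\delta\le1/4$, $\lambda_0\le1$, and $\epsilon>0$. For every sufficiently large $\kappa$, there is a function $f:\mathbb R^3\to\mathbb R$, strongly convex with modulus 1 and with $\kappa$-Lipschitz gradient, that has the following property. For some $\mathbf x_1$ and some $\lambda_1\in[1,\kappa]$, ASL with (7.1) takes only unit steps and*

$$\lim_{k\to\infty}e_k^{\,4J/k}=\frac{\kappa}{\kappa+2(1+\epsilon)\delta}.$$

*Proof.* Put $c=\sqrt{1+\epsilon}$, and define $N>0$ and $\rho\in(0,1)$ by

$$\kappa=cN^3,\qquad\rho^{-2J}=1+\frac{2c\delta}{N^3}=1+\frac{2(1+\epsilon)\delta}\kappa.\tag{7.2}$$

The symbol $\sim$ means that the ratio tends to 1 as $N\to\infty$, componentwise for vectors. In particular, $\rho\sim1$.

*The orbit.* We construct points $\mathbf y_j\in\mathbb R^2$, prospective gradients $\mathbf p_j$, and parameters $\beta_j>1$ such that

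$$\mathbf y_{j+1}=\mathbf y_j-\frac{\mathbf p_j}{\beta_j},\qquad\beta_{j+1}=\frac{(\mathbf y_{j+1}-\mathbf y_j)^{\mathsf T}(\mathbf p_{j+1}-\mathbf p_j)}{\|\mathbf y_{j+1}-\mathbf y_j\|^2},\qquad1\le j\le4,\tag{7.3}$$

with $\mathbf y_5=\rho\mathbf y_1$, $\mathbf p_5=\rho\mathbf p_1$, and $\beta_5=\beta_1$. For now, let $\beta_1\in[N^3/2,2N^3]$ be arbitrary. With $\mathbf D=\operatorname{diag}(N,1)$, set

$$\mathbf y_1=(N^{-3},1),\qquad\mathbf p_1=\mathbf D\mathbf y_1,\qquad\mathbf p_2=\mathbf D\mathbf y_2,\qquad\mathbf p_3=\operatorname{diag}(N^3,1)\,\mathbf y_3.$$

Then (7.3) determines the following quantities in turn, with asymptotics uniform in $\beta_1$:

$$\begin{aligned}
&\mathbf y_2\sim(N^{-3},1),&&\mathbf p_2\sim(N^{-2},1),&&\beta_2-1=\frac{N^{-3}-N^{-4}}{1+N^{-4}}\sim N^{-3},\\
&\mathbf y_3\sim(-N^{-2},N^{-3}),&&\mathbf p_3\sim(-N,N^{-3}),&&\beta_3-1\sim N^{-1},\\
&\mathbf y_4\sim(N,N^{-4}).
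\end{aligned}$$

For $\beta_3$, note that $\mathbf y_3-\mathbf y_2\sim(-N^{-2},-1)$ and $\mathbf p_3-\mathbf p_2\sim(-N,-1)$ have exactly the same second component.

Next define

$$\beta_4=\frac{\|\mathbf p_3\|^2}{\mathbf p_3^{\mathsf T}(\mathbf y_3-\mathbf y_5)}\sim N^3,\qquad\mathbf p_4=\beta_4(\mathbf y_4-\mathbf y_5)\sim(N^4,-N^3).$$

These choices give $\mathbf y_5=\mathbf y_4-\mathbf p_4/\beta_4$ and $\mathbf p_3^{\mathsf T}(\mathbf p_4-\mathbf p_3)=\beta_4\mathbf p_3^{\mathsf T}(\mathbf y_4-\mathbf y_3)$. Since $\mathbf y_4-\mathbf y_3$ is parallel to $\mathbf p_3$, the value of $\beta_4$ agrees with (7.3). Finally,

$$\beta_5=\beta_4+\frac{(\mathbf y_5-\mathbf y_4)^{\mathsf T}\mathbf p_5}{\|\mathbf y_5-\mathbf y_4\|^2}=\beta_4+O(N^{-2})\sim N^3.$$

For large $N$, the continuous map $\beta_1\mapsto\beta_5$ sends $[N^3/2,2N^3]$ into itself. We take $\beta_1$ to be a fixed point, so $\beta_1\sim N^3$.

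*The function.* Let $\mathbf m=\mathbf p_4-\mathbf D\mathbf y_4\sim(N^4,-N^3)$, and put

$$\mathbf v=(-1,0),\qquad\mathbf w=\frac{\mathbf m}{\|\mathbf m\|}\sim(1,-N^{-1}),\qquad K_1=N^3-N,\qquad K_2=\frac{\|\mathbf m\|}{\mathbf w^{\mathsf T}\mathbf y_4}\sim N^3.$$

With $K=\min\{K_1,K_2\}$ and $\mathcal C=\{\mathbf y:\mathbf v^{\mathsf T}\mathbf y\le0,\ \mathbf w^{\mathsf T}\mathbf y\le0\}$, define

$$2\phi(\mathbf y)=\mathbf y^{\mathsf T}\mathbf D\mathbf y+K\operatorname{dist}(\mathbf y,\mathcal C)^2+(K_1-K)\big((\mathbf v^{\mathsf T}\mathbf y)^+\big)^2+(K_2-K)\big((\mathbf w^{\mathsf T}\mathbf y)^+\big)^2.$$

The function $\phi$ is piecewise quadratic, positively homogeneous of degree two, and strongly convex with modulus 1. Its gradient has Lipschitz constant $L_\phi=N+\max\{K_1,K_2\}\sim N^3$.

We check that its gradient at $\mathbf y_j$ is $\mathbf p_j$ for large $N$.

- The points $\mathbf y_1$ and $\mathbf y_2$ lie in $\mathcal C$, so the gradients there are $\mathbf D\mathbf y_1$ and $\mathbf D\mathbf y_2$.
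- The point $\mathbf y_3$ violates only the first inequality defining $\mathcal C$. Its projection $(0,y_{32})$ onto that half-plane lies in $\mathcal C$. The gradient is therefore $\mathbf D\mathbf y_3+K_1(y_{31},0)=\mathbf p_3$.
- The point $\mathbf y_4$ violates only the second inequality. Its projection onto that half-plane has first component $w_2^2y_{41}-w_1w_2y_{42}>0$, and so lies in $\mathcal C$. The gradient is $\mathbf D\mathbf y_4+K_2(\mathbf w^{\mathsf T}\mathbf y_4)\mathbf w=\mathbf p_4$.

By homogeneity, $\phi(\mathbf y_j)=\mathbf p_j^{\mathsf T}\mathbf y_j/2$. This gives the following asymptotic values:

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\phi(\mathbf y_j)$ | $1/2$ | $1/2$ | $1/(2N)$ | $N^5/2$ |
| $\lVert\mathbf p_j\rVert^2/\beta_j$ | $N^{-3}$ | $1$ | $N^2$ | $N^5$ |

*The start.* A third variable supplies a large initial reference value. Define

$$f(\mathbf y,z)=\phi(\mathbf y)+\frac{z^2}2+\frac h2\big((z-\mathbf q^{\mathsf T}\mathbf y-1)^+\big)^2,\qquad\mathbf q=\frac{\mathbf p_1}{(\beta_1-1)N^2},\qquad h=\frac{(\beta_1-1)N^2}{N^2-\mathbf q^{\mathsf T}\mathbf y_1-1}.$$

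Then $f^*=0$, $\|\mathbf q\|\sim N^{-5}$, and $h\sim N^3$. The function $f$ is continuously differentiable, and the Hessian of each of its quadratic pieces lies between $\mathbf I$ and

$$\mathbf B=\operatorname{diag}(L_\phi,L_\phi,1)+h\begin{pmatrix}-\mathbf q\\1\end{pmatrix}\begin{pmatrix}-\mathbf q\\1\end{pmatrix}^{\mathsf T}.$$

Since $\mathbf B/N^3\to\mathbf I$ and $c>1$, the gradient is $\kappa$-Lipschitz for large $N$.

Take $\mathbf x_1=(\mathbf y_1,N^2)$ and $\lambda_1=\beta_1\le\kappa$. Then $f(\mathbf x_1)\sim N^7/2$ and $\mathbf g_1=(\mathbf 0,\beta_1N^2)$. A unit step gives $\mathbf x_2=(\mathbf y_1,0)$ and $\lambda_2=\beta_1$. The last term of $f$ vanishes near every point $(\rho^i\mathbf y_j,0)$. By (7.3) and homogeneity, further unit steps produce

$$\mathbf x_{4i+j+1}=(\rho^i\mathbf y_j,0),\qquad i\ge0,\quad1\le j\le4.\tag{7.4}$$

*The line search.* The first step is accepted because $f(\mathbf x_2)+\delta\Delta_1\sim\delta N^7$ and $\delta\le1/4$. For $k=4i+j+1$, acceptance requires

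$$\phi(\mathbf y_{j+1})+\delta\|\mathbf p_j\|^2/\beta_j\le\rho^{-2i}f_k^R.\tag{7.5}$$

If $j=4$, the left side is asymptotic to $\delta N^5$, and the right side is at least $\phi(\mathbf y_4)\sim N^5/2$.

Suppose $j\le3$. Since $4J\le M+1$, the maximum defining $f_k^R$ includes the iterate $(\rho^{i-J}\mathbf y_4,0)$ when $i\ge J$, and includes $\mathbf x_1$ when $i<J$. In both cases, for large $N$,

$$\rho^{-2i}f_k^R\ge\rho^{-2J}\phi(\mathbf y_4)=\phi(\mathbf y_4)+(c+o(1))\delta N^2.$$

The left side of (7.5) is $O(1)$ for $j=1,2$, and is $\phi(\mathbf y_4)+(1+o(1))\delta N^2$ for $j=3$. These estimates do not depend on $i$, so all unit steps are accepted for large $N$.

By (7.4), $e_{k+4}=\rho^2e_k>0$ for $k\ge2$. Hence $e_k^{4J/k}\to\rho^{2J}$, and (7.2) completes the proof. □

*Remark.* Let $\delta\le1/9$ and $\eta\ge1/4$. If 4 divides $M+1$, Theorems 5.1 and 7.1 establish (1.4) for the BB parameter. For other $M\ge3$, their leading constants differ by the factor $(M+1)/(4J)\le7/4$. The lower bound concerns cycle length one, while the upper bound holds for every cycle length.

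## 8. Quadratic programs and support vector machines.

Let $f(\mathbf x)=\frac12\mathbf x^{\mathsf T}\mathbf Q\mathbf x+\mathbf c^{\mathsf T}\mathbf x$, with $\mathbf Q$ symmetric, be bounded below on $\mathcal F$. By the Frank–Wolfe existence theorem, the minimum is attained.

For positive semidefinite $\mathbf Q$, quadratic growth is a known consequence of Hoffman's bound (see [17]). Indeed, for fixed $\mathbf z\in\mathcal S$ and any $\mathbf x\in\mathcal F$,

$$e:=f(\mathbf x)-f^*=\mathbf g(\mathbf z)^{\mathsf T}(\mathbf x-\mathbf z)+\tfrac12\|\mathbf Q^{1/2}(\mathbf x-\mathbf z)\|^2.$$

Both terms are nonnegative, and $\mathcal S$ is the polyhedron of feasible points where both vanish. Hence $\operatorname{dist}(\mathbf x,\mathcal S)\le H(e+\sqrt{2e})$ for a constant $H$. Since $e$ is bounded on $\mathcal L$, (5.1) follows.

Thus Theorem 5.1 covers every dual two-class SVM problem with a positive semidefinite kernel, provided A1 holds and ASL starts in $\mathcal F^\circ$. This includes singular kernel matrices.

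Linear convergence persists when $\mathbf Q$ is indefinite, although we obtain no explicit factor. Let $\mathcal K$ be the set of stationary points and let $P$ be the projection onto $\mathcal F$. Luo and Tseng [16] proved that a quadratic objective on a polyhedron with $\mathcal K\ne\emptyset$ has the following two properties.

**E1.** There are $\tau,\epsilon>0$ such that $\operatorname{dist}(\mathbf x,\mathcal K)\le\tau\|\mathbf x-P(\mathbf x-\mathbf g(\mathbf x))\|$ whenever $\mathbf x\in\mathcal F$ and the norm on the right is at most $\epsilon$.

**E2.** $f$ takes finitely many values on $\mathcal K$.

Inequality (2.2) allows their error bound technique to be used with interior iterates.

**Theorem 8.1.** *Assume A1. Suppose $f$ is bounded below on $\mathcal F$, its gradient is Lipschitz continuous on $\mathcal F$, $\mathcal K\neq\emptyset$, and E1 and E2 hold. Then the ASL iterates converge R-linearly to a stationary point. In particular, under A1 this holds for every quadratic $f$ that is bounded below on $\mathcal F$.*

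*Proof.* Let $L$ be a Lipschitz constant on $\mathcal F$, and let $c_1,c_2,c_3$ denote positive constants independent of $k$. By Lemma 3.2 and $s_k\ge\bar s$, we have $\Delta_k\to0$.

Put $\mathbf v_k=\mathbf x_k-P(\mathbf x_k-\mathbf g_k)$. The projection inequality and (2.2) give

$$\|\mathbf v_k\|^2\le\mathbf g_k^{\mathsf T}\mathbf v_k\le\Delta_k+\lambda_k\|\mathbf d_k\|\|\mathbf v_k\|.$$

Since $\lambda_k\|\mathbf d_k\|^2\le\Delta_k$, it follows that $\|\mathbf v_k\|^2\le(2+\lambda_{\max})\Delta_k$. By E1, for large $k$ there is $\mathbf z_k\in\mathcal K$ with $\|\mathbf x_k-\mathbf z_k\|^2\le c_1\Delta_k$. Stationarity of $\mathbf z_k$, Lipschitz continuity, and (2.2) yield

$$-\frac L2\|\mathbf x_k-\mathbf z_k\|^2\le f(\mathbf x_k)-f(\mathbf z_k)\le\mathbf g_k^{\mathsf T}(\mathbf x_k-\mathbf z_k)+\frac L2\|\mathbf x_k-\mathbf z_k\|^2\le c_2\Delta_k.$$

Thus $f(\mathbf z_k)\to f_\infty$, and E2 implies $f(\mathbf z_k)=f_\infty$ for large $k$. For these $k$, Proposition 3.1 and (3.1) give

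$$f(\mathbf x_{k+1})-f_\infty\le c_3\sigma_k\le\frac{c_3}\delta\big(f_k^R-f(\mathbf x_{k+1})\big),$$

and therefore

$$f(\mathbf x_{k+1})-f_\infty\le\frac{c_3}{c_3+\delta}(f_k^R-f_\infty).$$

As in Theorem 5.1, $f_k^R-f_\infty$ tends to zero R-linearly. By (3.1) and (3.4),

$$\delta\lambda_{\min}\|\mathbf x_{k+1}-\mathbf x_k\|^2\le C(f_k^R-f_\infty).$$

Hence $\mathbf x_k$ converges R-linearly. Its limit lies in the closed set $\mathcal K$, since $\|\mathbf x_k-\mathbf z_k\|\to0$. □

For ASL with the GLL line search, Theorem 8.1 gives a linear rate on degenerate quadratic programs, where the rate obtained in [13] is sublinear.

## 9. Conclusions.

The ASL direction satisfies an approximate projection inequality whose constants do not deteriorate near the boundary (Lemma 2.2). Under A1 and A2, this yields an explicit linear rate from the first iteration for convex objectives with quadratic growth, without strict complementarity or multiplier uniqueness (Theorem 5.1). Under A1, it also yields R-linear convergence for all quadratic programs that are bounded below (Theorem 8.1).

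For $M\ge1$, $\delta\le1/9$, and $\eta\ge1/4$, Theorem 6.2 shows that the leading term $(M+1)\kappa/(2\delta)$ of the iteration bound is exact. Theorem 7.1 shows the same for the BB parameter when 4 divides $M+1$. We have not determined the exact worst case for BB cycle lengths greater than one.

## REFERENCES

[1] A. Auslander, M. Teboulle, and S. Ben-Tiba, *Interior proximal and multiplier methods based on second order homogeneous kernels*, Math. Oper. Res., 24 (1999), pp. 645–668.

[2] B. Azmi and M. Bernreuther, *On the nonmonotone linesearch for a class of infinite-dimensional nonsmooth problems*, arXiv:2303.01878, 2023.

[3] J. Barzilai and J. M. Borwein, *Two point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[4] E. G. Birgin, J. M. Martínez, and M. Raydan, *Inexact spectral projected gradient methods on convex sets*, IMA J. Numer. Anal., 23 (2003), pp. 539–559.

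[5] O. Burdakov, Y. H. Dai, and N. Huang, *Stabilized Barzilai-Borwein method*, arXiv:1907.06409, 2019.

[6] Y. H. Dai, *On the nonmonotone line search*, J. Optim. Theory Appl., 112 (2002), pp. 315–330.

[7] Y. H. Dai, W. W. Hager, K. Schittkowski, and H. Zhang, *The cyclic Barzilai-Borwein method for unconstrained optimization*, IMA J. Numer. Anal., 26 (2006), pp. 604–627.

[8] O. P. Ferreira, M. V. Lemes, and L. F. Prudente, *On the inexact scaled gradient projection method*, arXiv:2106.04786, 2021.

[9] M. D. Gonzalez-Lima, W. W. Hager, and H. Zhang, *An affine-scaling interior-point method for continuous knapsack constraints with application to support vector machines*, SIAM J. Optim., 21 (2011), pp. 361–390.

[10] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

[11] L. Grippo, F. Lampariello, and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., 23 (1986), pp. 707–716.

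[12] W. W. Hager, B. A. Mair, and H. Zhang, *An affine-scaling interior-point CBB method for box-constrained optimization*, Math. Program., 119 (2009), pp. 1–32.

[13] W. W. Hager and H. Zhang, *An affine scaling method for optimization problems with polyhedral constraints*, Comput. Optim. Appl., 59 (2014), pp. 163–183.

[14] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[15] P. Liu, B. Mordukhovich, and H. Shen, *Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization*, arXiv:2612.26320, 2026.

[16] Z.-Q. Luo and P. Tseng, *Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem*, SIAM J. Optim., 2 (1992), pp. 43–54.

[17] I. Necoara, Yu. Nesterov, and F. Glineur, *Linear convergence of first order methods for non-strongly convex optimization*, Math. Program., 175 (2019), pp. 69–107.

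[18] Y. Qian and S. Pan, *Convergence of a class of nonmonotone descent methods for Kurdyka–Łojasiewicz optimization problems*, SIAM J. Optim., 33 (2023), pp. 638–651.

[19] M. Raydan, *The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem*, SIAM J. Optim., 7 (1997), pp. 26–33.

[20] S. Yang and Y.-X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.
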